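# Gradient-Guided Diffusion Converges Globally on Every Compact Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising-Corrected Gradient (DCG) guidance, introduced by Zhang, Zhang, Zardini, Amin and Ozdaglar, minimizes an $L$-smooth objective over the support of a data distribution by placing a gradient step inside each denoising call. Its known guarantee for nonconvex supports is local. It requires a smooth manifold, a start near that manifold, and step sizes limited by curvature. We prove that the unmodified algorithm converges globally from the usual Gaussian start, for every compactly supported distribution and every guidance step $\eta<1/L$. Almost surely, all cluster points are feasible and stationary. If small balls have polynomial mass, $T$ steps give exponentially small infeasibility and stationarity error $O(\sqrt{L\Delta/T})$, where $\Delta$ is the range of the objective on the support. This rate does not involve curvature, and it holds after a burn-in linear in the dimension. The main tool is a volume inequality that limits the number of steps at which the denoiser averages over distant data points. The threshold $1/L$ is sharp.

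## 1 Introduction

A pretrained diffusion model describes a feasible set implicitly, as the support $\mathcal X$ of its data distribution. Guiding the sampler with the gradient of an objective $f$ then gives a method for $\min_{\mathcal X}f$. Zhang et al. [1] proposed DCG guidance, which feeds a gradient step to the denoiser inside the DDIM update [2]. They analyze it as an inexact projected-gradient method. Their results are global when $\mathcal X$ is convex. Their only result for nonconvex $\mathcal X$, Theorem 4 of [1], assumes that the trajectory is already in a thin tube around a smooth manifold when the noise becomes small.

This restriction reflects a real obstacle. Away from a nonconvex support, the denoiser need not resemble a projection at any noise level. For uniform data on a circle it maps the center to itself. A global theory must show that the guided trajectory leaves such places, although guidance destroys the usual description of the trajectory's law.

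Other analyses do not supply this step. Kharitenko et al. [3] also start in a tube. Hurault [4] allows general compact supports, but keeps the noise above a positive floor and proves stationarity for a smoothed objective, whose critical points can be infeasible. Zhou, Zhang and Wright [5] study different dynamics, under conditions that make all distant critical points unstable and nondegenerate. Appendix A discusses further work.

The question is therefore: *does DCG, started from pure noise, find feasible stationary points when nothing is known about the shape of the support?*

It does. If the posterior is spread out at a small noise level, the reverse step expands volume by a large factor. Since denoiser outputs are bounded, the total expansion is limited, and few steps can be of this kind.

**Contributions.** First, we prove a volume inequality for guided DDIM (Lemma 3). With high probability, the posterior is concentrated at all but $2d+1$ steps of a geometric schedule, where $d$ is the dimension of the affine hull of $\mathcal X$.

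Second, we combine it with an exact descent inequality to get a global finite-time bound (Theorem 1). This removes the manifold, density, tube and small-initial-noise hypotheses of [1, Theorem 4]. It also removes curvature from both the step sizes and the rate.

Third, we prove last-iterate guarantees, which [1] does not provide for nonconvex problems. Convergence to the stationary set holds for general noise schedules (Theorem 2). Rates and convergence to a single point hold under Łojasiewicz conditions (Theorem 3).

Finally, we show that the random start, the bound $\eta<1/L$ and the DDIM interpolation are each necessary (Proposition 1).

*Table 1. Guarantees for smooth nonconvex objectives. Here $\kappa$ bounds curvature and $G$ bounds the gradient. Objective gaps and noise terms are omitted.*

| Result | Support | Start | Stationarity rate | Last iterate |
|---|---|---|---|---|
| [3], discrete method | $C^3$ manifold | in a tube | $T^{-1/2}$, depends on curvature | not covered |
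| [1], Theorem 3 | convex | any | $T^{-1/2}$ | feasibility only |
| [1], Theorem 4 | $C^2$ manifold | in a tube, low noise | $\sqrt{(L+G\kappa)/T}$ | not covered |
| [4] | compact | any | $T^{-1/2}$, smoothed problem | smoothed problem |
| **This paper** | **any compact set** | **Gaussian, any noise** | $\sqrt{L/T}$ | **feasible and stationary in the limit** |

**Limitations.** As in the theorems of [1], the denoiser is exact. We assume that $f$ is smooth on all of $\mathbb R^n$. The global finite-time bound needs $T\ge16d+8$, and $d$ can exceed the intrinsic dimension of the data. We do not know whether this burn-in is necessary. For convex supports, [1] also covers some steps $\eta\ge1/L$, which we do not treat.

## 2 Preliminaries

**Constrained optimization over a compact support.** The following two assumptions hold throughout, except where Proposition 1 says otherwise.

**Assumption 1.** The data law $\mu$ is a Borel probability measure with compact support $\mathcal X\subset\mathbb R^n$. The diameter of $\mathcal X$ is $D>0$, and its affine hull has dimension $d$.

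**Assumption 2.** The gradient of $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz. The guidance step $\eta>0$ satisfies $m:=1-\eta L>0$.

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\mathcal X$. Put $\Delta=f_{\max}-f_{\min}$ and $G=\max_{\operatorname{conv}\mathcal X}\|\nabla f\|$. The set of points of $\mathcal X$ nearest to $z$ is denoted by $\Pi(z)$.

**Stationarity.** For $q\in\mathcal X$ define
$$
N(q)=\{w:q\in\Pi(q+\tfrac\eta2w)\}
=\{w:\langle w,p-q\rangle\le\|p-q\|^2/\eta\ \ \forall p\in\mathcal X\},
$$
$$
\mathcal S(q)=\operatorname{dist}(-\nabla f(q),N(q)).
$$
This measure dominates both measures used in [1]. On a submanifold $\mathcal M$, the set $N(q)$ lies in the normal space, so $\|\operatorname{grad}_{\mathcal M}f(q)\|\le\mathcal S(q)$. On a convex set, $N(q)$ is the normal cone, and $\mathcal S(q)$ bounds the norm of the projected-gradient mapping. The measure vanishes on the fixed points of exact projected gradient descent,
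$$
\mathrm{Fix}=\{q\in\mathcal X:q\in\Pi(q-\eta\nabla f(q))\}.
$$

**Stein denoising.** The posterior of a clean point, given an observation $z$ at noise level $\sigma$, is
$$
\nu_{z,\sigma}(dp)\propto e^{-\|z-p\|^2/(2\sigma^2)}\mu(dp).
$$
The Stein denoiser $\widehat\pi_\sigma(z)$ is its mean. Differentiation under the integral gives the standard identity
$$
\nabla\widehat\pi_\sigma(z)=\sigma^{-2}\operatorname{Cov}(\nu_{z,\sigma}).\tag{1}
$$
In particular, $\widehat\pi_\sigma$ is monotone and Lipschitz.

**Mass of small balls.** For closed balls $B(p,\rho)$, let
$$
H(\rho)=\sup_{p\in\mathcal X}\log\frac1{\mu(B(p,\rho))}.
$$
This is finite for every $\rho>0$. Indeed, finitely many balls of radius $\rho/2$ centered in $\mathcal X$ cover $\mathcal X$. Each has positive mass, and every $B(p,\rho)$ contains one of them. The next assumption is used only to make error terms exponentially small.

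**Assumption 3.** There are $H_0,\alpha\ge0$ such that $H(\rho)\le H_0+\alpha\log(D/\rho)$ for $0<\rho\le D$.

Both compact data models of [1] satisfy it. On a convex set, $B(p,\rho)$ contains the copy $p+(\rho/D)(\mathcal X-p)$ of $\mathcal X$. On a compact manifold, a small ball contains the graph over a tangent disc of radius $\rho/2$. The assumption also holds for finitely supported laws and is preserved by finite mixtures.

## 3 DCG Guidance as a Descent Method

We number the reverse steps in the order in which they are executed, so our index $k$ is $T-t$ in [1]. Given noise levels $\sigma_0>\sigma_1>\cdots>0$, put $\epsilon_k=1-\sigma_{k+1}/\sigma_k$. The DCG update of [1] is
$$
z_k=x_k-\eta\nabla f(x_k),\qquad
y_k=\widehat\pi_{\sigma_k}(z_k),\qquad
x_{k+1}=(1-\epsilon_k)x_k+\epsilon_ky_k.\tag{2}
$$
Write $\nu_k=\nu_{z_k,\sigma_k}$. We track the residual and the posterior variance,
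$$
r_k=\|x_k-y_k\|,\qquad v_k=\mathbb E_{\nu_k}\|p-y_k\|^2.
$$
The results of this section hold for every $x_0$. Appendix B contains their proofs.

Since $y_k\in\operatorname{conv}\mathcal X$, induction gives
$$
x_k\in\frac{\sigma_k}{\sigma_0}x_0+\Big(1-\frac{\sigma_k}{\sigma_0}\Big)\operatorname{conv}\mathcal X.\tag{3}
$$
Define
$$
Z=D+\eta G+2\operatorname{dist}(x_0,\operatorname{conv}\mathcal X),\qquad
\omega(\sigma)=\inf_{\rho>0}\{Z\rho+\sigma^2H(\rho)\}.
$$
The function $\omega$ is nondecreasing and tends to zero as $\sigma\downarrow0$. Under Assumption 3, the choice $\rho=\min\{\sigma^2/Z,D\}$ gives
$$
\omega(\sigma)\le\sigma^2\big(1+H_0+\alpha\log_+(DZ/\sigma^2)\big).\tag{4}
$$

Let $h=\|\cdot\|^2/(2\eta)-f$, which is $(m/\eta)$-strongly convex. Its Bregman divergence $\mathcal B(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle$ satisfies
$$
\frac m{2\eta}\|p-x\|^2\le\mathcal B(p,x)\le\frac1\eta\|p-x\|^2.\tag{5}
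$$
Our Lyapunov function and its zero-noise version are
$$
V_k=\min_\nu\Big\{\mathbb E_\nu[f(p)+\mathcal B(p,x_k)]+\frac{\sigma_k^2}\eta\mathrm{KL}(\nu\|\mu)\Big\},
\qquad
\overline V(x)=\min_{p\in\mathcal X}\{f(p)+\mathcal B(p,x)\},
$$
where $\nu$ ranges over probability measures on $\mathcal X$.

**Lemma 1 (Exact descent).** *We have $V_0\le f_{\max}+Z^2/\eta$. For every $k$,*
$$
V_{k+1}\le V_k-\frac{m\epsilon_k}{2\eta}r_k^2,\tag{6}
$$
$$
f_{\min}\le\overline V(x_k)\le V_k\le\overline V(x_k)+\omega(\sigma_k)/\eta,\tag{7}
$$
$$
\mathbb E_{\nu_k}\|z_k-p\|^2\le\operatorname{dist}(z_k,\mathcal X)^2+2\omega(\sigma_k).\tag{8}
$$

Descent makes the residuals small, but the center of the circle shows that a small residual does not imply feasibility. The next lemma shows that it suffices to control the posterior variance as well.

**Lemma 2 (A nearby feasible point).** *Choose $q_k\in\Pi((z_k+y_k)/2)$ and put $e_k=(v_k+2\omega(\sigma_k))^{1/2}$. Then*
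$$
\|y_k-q_k\|\le e_k,\qquad
\mathcal S(q_k)\le\frac{2r_k+3e_k}\eta,\qquad
V_k\le f(q_k)+\frac{2r_k^2+3e_k^2}\eta.
$$

**Comparison with related optimization methods.** The function $\overline V$ is the forward–backward envelope [6], and $V_k$ is an entropic version of it. The variational structure of the posterior mean is due to Gribonval [7]. It underlies descent arguments for relaxed [8] and annealed [4] plug-and-play methods. Lemma 1 adapts these ideas to (2). The main new step is the control of $v_k$ in the next section.

## 4 Convergence Analysis: Finite-Horizon Setting

A *Gaussian start* means that $x_0$ is Gaussian with covariance $\sigma_0^2I$. Its mean and the level $\sigma_0>0$ are arbitrary. Appendix C contains the proofs for this section.

**Lemma 3 (Volume inequality).** *For a Gaussian start and any schedule, the product*
$$
J_T=\prod_{k=0}^{T-1}\Big(1+m\epsilon_k\frac{v_k}{\sigma_k^2}\Big)
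$$
*satisfies $\mathbb EJ_T\le(1+D/\sigma_T)^d$. Consequently, the event*
$$
\mathcal E_T=\{J_T<(1+D/\sigma_T)^{d+1}\}
$$
*has probability at least $1-\sigma_T/D$.*

For the rest of this section we use the geometric schedule of [1], namely $\epsilon_k=\epsilon\in(0,1)$. Put $\gamma=m\epsilon$. For $T$ divisible by $4$, define $E_T>0$ by
$$
E_T^2=\frac{\sigma_0\sqrt{D\sigma_T}}\gamma+2\omega(\sigma_{T/2})+Z^2e^{-\gamma T/32}.\tag{9}
$$
For every data law and every $x_0$, we have $E_T\to0$. Under Assumption 3 the decay is exponential, by (4).

**Theorem 1 (Global finite-time convergence).** *Run DCG from a Gaussian start with any $\epsilon\in(0,1)$. Let $T\ge16d+8$ be divisible by $4$. With probability at least $1-\sigma_T/D$, there is a set $\mathcal I\subseteq\{3T/4,\dots,T-1\}$, omitting at most $2d+1$ of these indices, such that the points $q_k\in\mathcal X$ satisfy*
$$
\|y_k-q_k\|\le E_T\qquad(k\in\mathcal I)\tag{10}
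$$
*and*
$$
\Big(\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\mathcal S(q_k)^2\Big)^{1/2}
\le8\sqrt{\frac\Delta{\gamma\eta T}}+\Big(3+\frac{16}{\sqrt{\gamma T}}\Big)\frac{E_T}\eta.\tag{11}
$$
*On the same event,*
$$
\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\|x_k-y_k\|^2\le\frac{16\eta\Delta+64E_T^2}{\gamma T}.\tag{12}
$$

For example, take $\eta=1/(2L)$ and $\epsilon=1/2$, and suppose Assumption 3 holds. The right side of (11) becomes
$$
\sqrt{512L\Delta/T}+e^{-\Omega(T)}.
$$
Stationarity error $\delta$ is thus reached in $O(L\Delta/\delta^2+d)$ steps, plus an additive term logarithmic in $1/\delta$ and the problem parameters.

The set $\mathcal I$ need not be computed. On the event of the theorem, a uniformly random index in the last quarter belongs to $\mathcal I$ with probability at least $1-(8d+4)/T$. One can stop at that index and return the denoiser output.

**Remark 1 (The local regime).** Suppose $\mathcal X$ has reach at least $\tau>0$, meaning that points at distance less than $\tau$ have a unique nearest point. Suppose also that $\operatorname{dist}(z_k,\mathcal X)\le3\tau/4$ for $T/2\le k<T$, as in the tube argument of [1]. Then (10)–(12) hold for that trajectory with $\sqrt5E_T$ in place of $E_T$ and with no index omitted. Neither a random start nor the condition $T\ge16d+8$ is needed in this case.

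**Comparison with prior Riemannian theory.** Theorem 4 of [1] requires
$$
\eta\le\min\Big\{\frac1{50L},\frac r{4G}\Big\},\qquad
\epsilon\eta\le\frac1{512(G\kappa+L)},
$$
where $r\le1/(6\kappa)$ is a tube radius. Its bound on the squared Riemannian gradient is therefore at best $245760(G\kappa+L)\Delta_{t_0}/t_0$. Here $t_0$ counts only the low-noise steps, and $\Delta_{t_0}$ is an initial Lyapunov gap plus a noise term.

Theorem 1 allows every $\eta<1/L$ and $\epsilon<1$, and it does not assume entry into a tube. Its leading term is independent of curvature. It measures stationarity at a feasible point close to the denoiser output, whereas [1] uses the projection of $x_k$. It also covers supports with corners, crossings, isolated points or fractal structure.

## 5 Convergence Analysis: Last-Iterate Setting

We now fix $\sigma_0$ and let the number of steps grow. Appendix D contains the proofs for this section.

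### 5.1 Convergence for General Objectives and Schedules

The first result needs only Assumptions 1 and 2. It includes both geometric and polynomial schedules.

**Theorem 2 (Almost sure convergence).** *Suppose $\sigma_k\downarrow0$ and $\sup_k\epsilon_k<1$. For Lebesgue-almost every $x_0\in\mathbb R^n$, the values $f(x_k)$ converge and*
$$
\operatorname{dist}(x_k,\mathrm{Fix})\longrightarrow0.
$$

Three features of this statement cannot be removed.

**Proposition 1 (Sharpness).** *In each case below there is an instance in $\mathbb R^2$ whose iterates converge to a point at distance $1$ from $\mathcal X$.*

*(a) DCG with $f=0$, from one particular initial point.*

*(b) DCG with any given $\eta\ge1/L$, an $L$-smooth objective and any schedule $\sigma_k\downarrow0$, from every initial point.*

*(c) The iteration without interpolation, $x_{k+1}=\widehat\pi_{\sigma_k}(z_k)$, with $f=0$ and geometric noise levels, from a nonempty open set of initial points.*

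### 5.2 Rates under Łojasiewicz Conditions

**Theorem 3 (Last-iterate rates).** *Use the geometric schedule and a Gaussian start.*

*(a) Suppose that $f(q)-f_{\min}\le\mathcal S(q)^2/(2\lambda)$ on $\mathcal X$, where $0<\lambda\le1/\eta$. Let $T\ge16d+8$ be divisible by $4$. With probability at least $1-\sigma_T/D$, some $q\in\mathcal X$ satisfies*
$$
f(q)-f_{\min}+\frac m{2\eta}\|x_T-q\|^2
\le e^{-\gamma\lambda\eta T/48}\Big(\Delta+\frac{Z^2}\eta\Big)+\frac{12E_T^2}{\lambda\eta^2}.
$$

*(b) Suppose that Assumption 3 holds and that the graph of $f|_{\mathcal X}$ is subanalytic. Almost surely, the trajectory has finite length and converges to a point $x_\infty\in\mathrm{Fix}$. For a Łojasiewicz exponent $\theta\in[1/2,1)$ and constants $C,c>0$, which may all depend on the trajectory,*
$$
\|x_k-x_\infty\|\le
\begin{cases}
Ce^{-ck},&\theta=1/2,\\
Ck^{-(1-\theta)/(2\theta-1)},&\theta>1/2.
\end{cases}
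$$

Part (a) includes strongly convex objectives on convex sets. The subanalytic condition in (b) holds when $f$ and $\mathcal X$ are semialgebraic, and for real-analytic objectives on compact real-analytic manifolds.

**Comparison with prior asymptotic theory.** With exact projections, projected gradient descent accumulates at fixed points on general closed sets [6]; see also [9]. Theorem 2 gives the same conclusion for DCG, whose iterates and denoiser outputs can both be infeasible. The exponents in Theorem 3(b) are the classical ones of [10].

Hurault [4] analyzes the iteration without interpolation, with a positive noise floor. Proposition 1(c) shows that the analogue of Theorem 2 for that iteration is false when the floor is zero. The interpolation in (2) matters because it bounds how fast volume can contract.

## 6 Conclusion

From a Gaussian start, DCG reaches feasible stationary points on every compact support, throughout the step-size range $\eta<1/L$. Descent controls the residual, and a volume inequality controls the posterior variance. Two questions remain open: whether the burn-in must grow with the dimension, and how to extend the volume inequality to learned denoisers.

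## A Related Works

**Jacobians and random initialization.** Analyses of deterministic samplers use Jacobian determinants to compare the sampler's density with the forward process [11]. That comparison is unavailable under objective guidance, so Lemma 3 uses bounded displacement instead. The Gaussian integral at the end of its proof is the Wills functional of a box [13]. Random initialization is also a standard way to avoid unstable fixed points, through the stable manifold theorem [12]. Our argument gives a finite-time count and needs no smooth limiting map.

**Reaching the data support.** Wan et al. [14] study posterior concentration and unguided flows under geometric conditions such as positive reach. Cao, Wu and Chandramoorthy [15] prove support guarantees for class-conditional guidance. Ashiq et al. [16] show that DDIM can stall between the modes of a Gaussian mixture. These works do not concern stationarity for an external objective.

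## B Proofs for the Descent Analysis

### B.1 Proof of Lemma 1

Let $R=\operatorname{dist}(x_0,\operatorname{conv}\mathcal X)$. By (3), some $c\in\operatorname{conv}\mathcal X$ has $\|x_k-c\|\le R$. Then $\eta\|\nabla f(x_k)\|\le\eta G+R$. Hence
$$
\|x_k-p\|\le Z,\qquad\|z_k-p\|\le Z\qquad(p\in\mathcal X).\tag{13}
$$
Taking $\nu=\mu$ in the definition of $V_0$ and using (5) gives the bound on $V_0$.

Put $g_k=-\sigma_k^2\log\int e^{-\|z_k-p\|^2/(2\sigma_k^2)}\mu(dp)$. The formula for the density of $\nu_k$ gives the Gibbs identity
$$
\tfrac12\mathbb E_\nu\|z_k-p\|^2+\sigma_k^2\mathrm{KL}(\nu\|\mu)
=g_k+\sigma_k^2\mathrm{KL}(\nu\|\nu_k).\tag{14}
$$
Completing the square gives
$$
f(p)+\mathcal B(p,x_k)=f(x_k)-\frac\eta2\|\nabla f(x_k)\|^2+\frac1{2\eta}\|z_k-p\|^2.
$$
Thus $\nu_k$ attains the minimum defining $V_k$, and
$$
\eta\big(V_k-\overline V(x_k)\big)=g_k-\tfrac12\operatorname{dist}(z_k,\mathcal X)^2.\tag{15}
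$$

Fix $p^*\in\Pi(z_k)$. For $p\in\mathcal X\cap B(p^*,\rho)$, (13) gives $\frac12\|z_k-p\|^2\le\frac12\|z_k-p^*\|^2+Z\rho$. Restrict the integral defining $g_k$ to this ball and optimize over $\rho$. Together with (14) at $\nu=\nu_k$, this yields
$$
\tfrac12\operatorname{dist}(z_k,\mathcal X)^2
\le\tfrac12\mathbb E_{\nu_k}\|z_k-p\|^2
\le g_k
\le\tfrac12\operatorname{dist}(z_k,\mathcal X)^2+\omega(\sigma_k).
$$
This proves (8). It also proves (7), by (15) and $\mathcal B\ge0$.

For (6), use $\nu_k$ as a candidate in the definition of $V_{k+1}$. The entropy term does not increase, because $\sigma_{k+1}<\sigma_k$. The difference $\mathcal B(p,x_k)-\mathcal B(p,x_{k+1})$ is affine in $p$, and $\nu_k$ has mean $y_k$. Therefore
$$
\begin{aligned}
V_k-V_{k+1}
&\ge\mathcal B(y_k,x_k)-\mathcal B(y_k,x_{k+1})\\
&=\mathcal B(x_{k+1},x_k)+\langle\nabla h(x_{k+1})-\nabla h(x_k),y_k-x_{k+1}\rangle.
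\end{aligned}
$$
We have $\|x_{k+1}-x_k\|=\epsilon_kr_k$ and $y_k-x_{k+1}=\frac{1-\epsilon_k}{\epsilon_k}(x_{k+1}-x_k)$. By strong convexity of $h$, the last expression is at least
$$
\frac m\eta\Big(\frac{\epsilon_k^2}2+\epsilon_k(1-\epsilon_k)\Big)r_k^2\ge\frac{m\epsilon_k}{2\eta}r_k^2.\qquad\blacksquare
$$

### B.2 Proof of Lemma 2

Drop the index $k$ and write $\omega=\omega(\sigma_k)$. By the parallelogram identity, $q$ minimizes $\|z-p\|^2+\|y-p\|^2$ over $p\in\mathcal X$. Comparing this minimum with the posterior average and using (8) gives
$$
\|z-q\|^2+\|y-q\|^2\le\operatorname{dist}(z,\mathcal X)^2+2\omega+v.
$$
Since $\|z-q\|\ge\operatorname{dist}(z,\mathcal X)$, we obtain $\|y-q\|\le e$. Hence $\|x-q\|\le r+e$.

Let $w=(z+y-2q)/\eta$. Then $q+\frac\eta2w=(z+y)/2$, so $w\in N(q)$. Moreover,
$$
\eta(\nabla f(q)+w)=\eta(\nabla f(q)-\nabla f(x))+(x-q)+(y-q).
$$
The right side has norm at most $2(r+e)+e$, which proves the bound on $\mathcal S(q)$.

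Finally, (7), (5) and $\omega\le e^2/2$ give
$$
V\le f(q)+\frac{(r+e)^2+\omega}\eta\le f(q)+\frac{2r^2+3e^2}\eta.\qquad\blacksquare
$$

## C Proofs for the Finite-Horizon Setting

### C.1 Proof of Lemma 3

Let $F_k$ be the map $x_k\mapsto x_{k+1}$ in (2). It is Lipschitz. Define
$$
\Phi=\frac{\sigma_0}{\sigma_T}\,F_{T-1}\circ\cdots\circ F_0.
$$

*Injectivity.* Let $z,z'$ be the gradient steps from $x,x'$. Monotonicity of the denoiser gives
$$
\langle F_k(x)-F_k(x'),z-z'\rangle
\ge(1-\epsilon_k)\langle x-x',z-z'\rangle
\ge(1-\epsilon_k)m\|x-x'\|^2.
$$
Since $\|z-z'\|\le2\|x-x'\|$, it follows that
$$
\|F_k(x)-F_k(x')\|\ge\tfrac12(1-\epsilon_k)m\|x-x'\|.
$$
Thus $F_k$ has a Lipschitz inverse on its image. In particular, preimages of null sets under $F_k$ are null, and $\Phi$ is injective and Lipschitz.

*The determinant.* By Rademacher's theorem and the preceding step, for almost every $x_0$ the map $\nabla f$ is differentiable at every $x_k$. Its derivative there is symmetric and has norm at most $L$. Put
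$$
A_k=I-\eta\nabla^2f(x_k)\succeq mI,\qquad C_k=\operatorname{Cov}(\nu_k).
$$
By (1),
$$
\nabla F_k(x_k)=(1-\epsilon_k)\Big(I+\frac{\epsilon_k}{(1-\epsilon_k)\sigma_k^2}C_kA_k\Big).
$$
The matrix $C_kA_k$ is similar to $A_k^{1/2}C_kA_k^{1/2}$. Its eigenvalues are therefore nonnegative, and their sum is at least $m\operatorname{tr}C_k=mv_k$. Using $\prod(1+a_i)\ge1+\sum a_i$ for $a_i\ge0$, we get
$$
\det\nabla F_k(x_k)\ge(1-\epsilon_k)^n\big(1+m\epsilon_kv_k/\sigma_k^2\big).
$$
Since $\prod_{k<T}(1-\epsilon_k)=\sigma_T/\sigma_0$, the chain rule gives
$$
\det\nabla\Phi(x_0)\ge J_T\qquad\text{for almost every }x_0.\tag{16}
$$

*Integration.* By (3),
$$
\Phi(x)-x\in(\sigma_0/\sigma_T-1)\operatorname{conv}\mathcal X\qquad\text{for all }x.
$$
Choose orthonormal coordinates whose first $d$ axes are parallel to the affine hull of $\mathcal X$. The set on the right lies in a box $Q_1\times\cdots\times Q_n$, where $|Q_i|\le D\sigma_0/\sigma_T$ for $i\le d$ and $Q_i$ is a point for $i>d$.

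In these coordinates, the density of $x_0$ is a product $\varphi=\prod_i\varphi_i$ of Gaussian densities with variance $\sigma_0^2$. Define
$$
\varphi^*(u)=\prod_{i=1}^n\max_{b\in Q_i}\varphi_i(u_i-b).
$$
Then $\varphi(x)\le\varphi^*(\Phi(x))$. The $i$th factor of $\varphi^*$ is a Gaussian density with a flat piece of length $|Q_i|$ inserted at its peak. Its integral is $1+|Q_i|/(\sqrt{2\pi}\sigma_0)$.

By (16) and the change-of-variables formula for injective Lipschitz maps,
$$
\mathbb EJ_T
\le\int\varphi^*(\Phi(x))\det\nabla\Phi(x)\,dx
\le\int\varphi^*(u)\,du
\le(1+D/\sigma_T)^d.
$$
Markov's inequality gives $\mathbb P(\mathcal E_T^c)\le(1+D/\sigma_T)^{-1}\le\sigma_T/D$. $\blacksquare$

### C.2 Two auxiliary lemmas

Both lemmas concern the geometric schedule.

**Lemma 4.** *Let $T$ be divisible by $4$. On $\mathcal E_T$, all but at most $2d+1$ indices $k\in[T/2,T)$ satisfy $e_k\le E_T$.*

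*Proof.* An index $k<T$ with $v_k>\sigma_k^2\sqrt{D/\sigma_T}/\gamma$ contributes to $J_T$ a factor greater than
$$
1+\sqrt{D/\sigma_T}\ge(1+D/\sigma_T)^{1/2}.
$$
All factors are at least one, so on $\mathcal E_T$ there are at most $2d+1$ such indices. Every other index $k\ge T/2$ has $\sigma_k^2\le\sigma_{T/2}^2=\sigma_0\sigma_T$. Hence $v_k\le\sigma_0\sqrt{D\sigma_T}/\gamma$ and $\omega(\sigma_k)\le\omega(\sigma_{T/2})$. Now apply (9). $\blacksquare$

**Lemma 5.** *Let $a\in\mathbb R$ and $b>0$. If $V_k\le a+br_k^2$ for at least $M$ indices $k<K$, then*
$$
V_K\le a+e^{-\gamma M/(2\eta b)}(V_0-a)_+.
$$

*Proof.* The sequence $U_k=(V_k-a)_+$ is nonincreasing. At each of the given indices we have $r_k^2\ge U_k/b$. Then (6) yields $V_{k+1}-a\le(1-\gamma/(2\eta b))U_k$, so $U_{k+1}\le e^{-\gamma/(2\eta b)}U_k$. $\blacksquare$

### C.3 Proof of Theorem 1 and Remark 1

Work on $\mathcal E_T$. Since $2d+1\le T/8$, Lemma 4 shows that each of the last two quarters contains at least $T/8$ indices with $e_k\le E_T$. At these indices, Lemma 2 gives
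$$
V_k\le f_{\max}+3E_T^2/\eta+2r_k^2/\eta.
$$
Apply Lemma 5 to those in the third quarter, with $b=2/\eta$ and $M=T/8$. The bound on $V_0$ and (9) give
$$
V_{3T/4}\le f_{\max}+\frac{3E_T^2+Z^2e^{-\gamma T/32}}\eta\le f_{\max}+\frac{4E_T^2}\eta.
$$
Sum (6) over the last quarter and use $V_T\ge f_{\min}$ to obtain
$$
\sum_{k=3T/4}^{T-1}r_k^2\le\frac{2\eta\Delta+8E_T^2}\gamma.
$$

Let $\mathcal I$ consist of the indices in the last quarter with $e_k\le E_T$. Since $|\mathcal I|\ge T/8$, (12) follows. Lemma 2 gives (10). By Lemma 2 and Minkowski's inequality, the left side of (11) is at most
$$
\frac2\eta\sqrt{\frac{16\eta\Delta+64E_T^2}{\gamma T}}+\frac{3E_T}\eta.
$$
Subadditivity of the square root proves (11).

For Remark 1, let $p^*$ be the nearest point to $z_k$. Federer's inequality [17, Theorem 4.8(7)] states that
$$
\langle z_k-p^*,p-p^*\rangle\le\frac{\|z_k-p^*\|}{2\tau}\|p-p^*\|^2\qquad(p\in\mathcal X).
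$$
Hence $\|z_k-p\|^2\ge\operatorname{dist}(z_k,\mathcal X)^2+\frac14\|p-p^*\|^2$. By (8),
$$
v_k\le\mathbb E_{\nu_k}\|p-p^*\|^2\le8\omega(\sigma_k).
$$
Thus $e_k^2\le10\omega(\sigma_k)\le5E_T^2$ throughout the second half. The preceding argument then applies with $\sqrt5E_T$ and without Lemma 4. $\blacksquare$

## D Proofs for the Last-Iterate Setting

### D.1 Proof of Theorem 2

A Gaussian law has the same null sets as Lebesgue measure, so we may use a Gaussian start. The iterates are bounded by (3). By Lemma 1, $V_k$ decreases to a limit $f_\infty$, and $\sum_k\epsilon_kr_k^2<\infty$.

Let $\bar\epsilon=\sup_k\epsilon_k$. We have
$$
\epsilon_k\le\log(\sigma_k/\sigma_{k+1})\le\epsilon_k/(1-\bar\epsilon),
$$
so $\sum_k\epsilon_k=\infty$. Partition the indices into consecutive blocks $\mathcal K_j=[T_{j-1},T_j)$, $j\ge1$, with
$$
2d+3\le\sum_{k\in\mathcal K_j}\epsilon_k\le2d+4.
$$
Then $\sigma_{T_j}\le\sigma_0e^{-j}$. Also, $\sigma_k\le C\sigma_{T_j}$ for $k\in\mathcal K_j$, where $C=e^{(2d+4)/(1-\bar\epsilon)}$. By Lemma 3 and the Borel–Cantelli lemma, almost surely $\mathcal E_{T_j}$ holds for all large $j$.

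Fix such a $j$ and put $\Lambda_j=(1+D/\sigma_{T_j})^{1/2}$, so that $J_{T_j}<\Lambda_j^{2d+2}$. Bernoulli's inequality gives
$$
1+m\epsilon_kv_k/\sigma_k^2\ge(1+mv_k/\sigma_k^2)^{\epsilon_k}.
$$
Hence the indices in $\mathcal K_j$ with $1+mv_k/\sigma_k^2>\Lambda_j$ have total weight $\sum\epsilon_k<2d+2$. The other indices in the block have total weight at least one. One of them, $k_j$, therefore satisfies
$$
r_{k_j}^2\le\delta_j:=\sum_{k\in\mathcal K_j}\epsilon_kr_k^2\to0,\qquad
v_{k_j}\le C^2\sigma_{T_j}^2\Lambda_j/m\to0.
$$
By Cauchy–Schwarz, every $k\in\mathcal K_j$ satisfies
$$
\|x_k-x_{k_j}\|\le\sum_{i\in\mathcal K_j}\epsilon_ir_i\le\sqrt{(2d+4)\delta_j}.
$$
Thus any cluster point $\bar x$ of $(x_k)$ is the limit of a subsequence of $(x_{k_j})$.

Along that subsequence, $y_k\to\bar x$ and $z_k\to\bar z:=\bar x-\eta\nabla f(\bar x)$. Since $\operatorname{dist}(y_k,\mathcal X)^2\le v_k\to0$, we have $\bar x\in\mathcal X$. Jensen's inequality and (8) give
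$$
\|z_k-y_k\|^2\le\operatorname{dist}(z_k,\mathcal X)^2+2\omega(\sigma_k).
$$
In the limit, $\|\bar z-\bar x\|\le\operatorname{dist}(\bar z,\mathcal X)$. Hence $\bar x\in\mathrm{Fix}$.

The minimum defining $\overline V(\bar x)$ is attained at the points of $\Pi(\bar z)$, so $\overline V(\bar x)=f(\bar x)$. Continuity of $\overline V$ and (7) give $f(\bar x)=f_\infty$. All cluster points of the bounded sequence $(x_k)$ thus lie in $\mathrm{Fix}$ and have the same objective value. Both claims follow. $\blacksquare$

### D.2 Proof of Proposition 1

For (a) and (b), let $\mu$ be uniform on the unit circle. By symmetry, $\widehat\pi_\sigma(0)=0$.

(a) With $f=0$ and $x_0=0$, every iterate is zero.

(b) The function $f(x)=\|x\|^2/(2\eta)$ is $L$-smooth, since $1/\eta\le L$. It gives $z_k=y_k=0$, so $x_k=(\sigma_k/\sigma_0)x_0\to0$.

(c) For $j\ge0$, let $u_j=(1,0)$ if $j$ is even and $u_j=(0,1)$ if $j$ is odd. Put $\rho_j=(1+2^{1-j})^{1/2}\in(1,2)$. Give each of the points $\pm\rho_ju_j$ mass proportional to $\exp(-64\cdot2^j)$. The support is compact and has distance $1$ from the origin.

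Choose $\beta_k:=\sigma_k^{-2}=64\cdot4^k$. Cancelling common factors in the posterior gives
$$
\widehat\pi_{\sigma_k}(x)=
\frac{\sum_jw_{kj}\rho_j\sinh(\beta_k\rho_j\langle x,u_j\rangle)u_j}
{\sum_jw_{kj}\cosh(\beta_k\rho_j\langle x,u_j\rangle)},
\qquad
w_{kj}=e^{-64\cdot2^k(2^{j-k}+2^{k-j}-2)}.
$$
The denominator is at least $\sum_jw_{kj}\ge w_{kk}=1$. Since $2^i+2^{-i}-2\ge i/2$ for integers $i\ge1$,
$$
\tau_k:=\sum_{j\ne k}w_{kj}\le4e^{-32\cdot2^k}.
$$
Let $s_k=|\langle x_k,u_k\rangle|$ and $t_k=|\langle x_k,u_{k+1}\rangle|$. Because $u_{k+2}=u_k\perp u_{k+1}$, the iteration $x_{k+1}=\widehat\pi_{\sigma_k}(x_k)$ satisfies
$$
t_{k+1}\le2\sinh(2\beta_ks_k),\qquad s_{k+1}\le2\tau_k\sinh(2\beta_kt_k).
$$
Suppose that $s_k\le1/(64\beta_k^2)$ and $t_k\le1/(2\beta_k)$. Using $\sinh a\le2a$ on $[0,1]$ and $2^k\ge k+1$, we get
$$
t_{k+1}\le8\beta_ks_k\le\frac1{2\beta_{k+1}},\qquad
s_{k+1}\le4\tau_k\le2^{-28-32k}\le2^{-22-4k}=\frac1{64\beta_{k+1}^2}.
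$$
The two bounds therefore persist by induction. At $k=0$ they define a rectangle with nonempty interior, and every trajectory from this rectangle converges to the origin. $\blacksquare$

### D.3 Proof of Theorem 3

(a) On $\mathcal E_T$, Lemma 4 gives at least $T/4$ indices $k\in[T/2,T)$ with $e_k\le E_T$. At each of them, Lemma 2, the hypothesis and $\lambda\eta\le1$ imply
$$
V_k-f_{\min}
\le\frac{(2r_k+3E_T)^2}{2\lambda\eta^2}+\frac{2r_k^2+3E_T^2}\eta
\le\frac{6r_k^2+12E_T^2}{\lambda\eta^2}.
$$
Apply Lemma 5 with $a=f_{\min}+12E_T^2/(\lambda\eta^2)$, $b=6/(\lambda\eta^2)$ and $M=T/4$. Since $V_0-f_{\min}\le\Delta+Z^2/\eta$, the quantity $V_T-f_{\min}$ is at most the stated right side. Let $q$ attain the minimum defining $\overline V(x_T)$. By (5) and (7),
$$
f(q)+\frac m{2\eta}\|x_T-q\|^2\le V_T,
$$
which proves (a).

(b) We use the following result [18, Theorem 3.1]. Let $F$ be a subanalytic extended-real function that has closed domain and is continuous on that domain. Let $\partial F$ denote its limiting subdifferential. If $0\in\partial F(a)$, then there are $\theta\in[0,1)$ and $K>0$ such that
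$$
|F(q)-F(a)|^\theta\le K\operatorname{dist}(0,\partial F(q))
$$
for all $q$ in the domain near $a$ with $F(q)\ne F(a)$.

Take $F=f$ on $\mathcal X$ and $F=+\infty$ elsewhere. The definition of $N(q)$ gives $\nabla f(q)+N(q)\subseteq\partial F(q)$. Hence $\operatorname{dist}(0,\partial F(q))\le\mathcal S(q)$, and every point of $\mathrm{Fix}$ is critical for $F$.

Almost surely, the conclusions of Appendix D.1 hold. By Borel–Cantelli, almost surely $\mathcal E_T$ also holds for all large $T$. Fix such a trajectory. Its cluster set $\Omega\subseteq\mathrm{Fix}$ is compact, and $f=f_\infty$ on $\Omega$. Cover $\Omega$ by finitely many of the neighborhoods above, chosen so that $|f-f_\infty|\le1$ on each. Increasing the exponents to a common value $\theta\in[1/2,1)$ gives
$$
|f(q)-f_\infty|^\theta\le K\mathcal S(q)\qquad\text{for }q\in\mathcal X\text{ near }\Omega.\tag{17}
$$

Put $W_k=V_k-f_\infty$, which decreases to zero. By (6), $r_k\to0$. By Assumption 3, $E_T$ decays exponentially.

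Let $T$ be a large multiple of $4$. By Lemma 4, at least $T/4$ indices $k\in[T/2,T)$ satisfy $e_k\le E_T$. At these indices $\|q_k-x_k\|\le r_k+E_T$, so (17) applies to $q_k$ once $T$ is large enough. Lemma 2 gives
$$
W_k\le\Big(\frac{K(2r_k+3E_T)}\eta\Big)^{1/\theta}+\frac{2r_k^2+3E_T^2}\eta.
$$
Since $1/\theta\le2$ and eventually $r_k^2+E_T^2\le1$, there is a constant $C_1$, independent of $T$, such that at these indices
$$
W_k^{2\theta}\le C_1(r_k^2+E_T^2).
$$

If $W_T^{2\theta}\le2C_1E_T^2$, then $W_T$ is exponentially small. Otherwise, monotonicity gives $r_k^2\ge W_k^{2\theta}/(2C_1)$ at each of these indices. By (6),
$$
W_{k+1}\le W_k-c_1W_k^{2\theta},\qquad c_1=\frac\gamma{4\eta C_1}.
$$
For $\theta=1/2$, this gives $W_T\le W_0e^{-c_1T/4}$. For $\theta>1/2$, convexity of $t\mapsto t^{1-2\theta}$ gives
$$
W_{k+1}^{1-2\theta}\ge W_k^{1-2\theta}+(2\theta-1)c_1
$$
at each of these indices, and $W_k^{1-2\theta}$ does not decrease at the others. In all cases,
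$$
W_T=O(e^{-cT})\ \text{ if }\theta=\tfrac12,\qquad
W_T=O(T^{-1/(2\theta-1)})\ \text{ if }\theta>\tfrac12.
$$
Monotonicity extends these bounds to every $T$.

Finally, Cauchy–Schwarz and (6) give
$$
\sum_{k=T}^{2T-1}\|x_{k+1}-x_k\|
\le\Big(T\sum_{k\ge T}r_k^2\Big)^{1/2}
\le\sqrt{2\eta TW_T/\gamma}.
$$
The right side is exponentially small if $\theta=1/2$, and it is $O(T^{-(1-\theta)/(2\theta-1)})$ otherwise. Summing over $T,2T,4T,\dots$ proves finite length and the stated rates. The limit lies in $\mathrm{Fix}$ by Theorem 2. $\blacksquare$
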